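# How much can additional eigenfunctions hurt distributed Gaussian regression?

Claude

*Autonomous unpublished manuscript*

**Abstract** A network can approximate Gaussian regression by keeping the first $E$ Karhunen-Loève (KL) eigenfunctions of the kernel and running an average consensus. The usual advice is to take $E$ as large as communication allows. We determine how wrong this advice can be. Let $s$ be the signal-to-noise ratio of one measurement, and let $k$ bound the squared eigenfunctions. Over all kernels, input distributions and sample sizes, the largest factor by which increasing $E$ can multiply the mean squared error has order exactly $s\log\log\min\{s,k\}$. One additional eigenfunction suffices to attain it. If the competitor is the best estimator with the same range, the exact order becomes $s\log s$. Both losses disappear when the sample size exceeds a threshold whose leading constant we identify.

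*Keywords:* Gaussian processes, distributed estimation, Karhunen-Loève expansion, aliasing, double descent, matrix concentration

## 1. INTRODUCTION

Agents that reconstruct a spatial field from scattered measurements can rarely afford to share all their data. Pillonetto, Schenato and Varagnolo (henceforth PSV) analyze a cheaper scheme. The Gaussian prior is truncated to $E$ eigenfunctions, and the posterior mean of the truncated model is computed from averages of local quantities.

PSV observe that their error bound decreases with $E$. The extended version, Pillonetto et al. (2019), recommends the largest affordable $E$, since the estimator converges to the minimum variance one as $E\to\infty$.

Convergence, however, says little about the path to the limit. The estimator takes no account of the discarded part of the field, and may attribute it to a retained function that the input locations barely observe. Enlarging the model can create such functions. We therefore ask: *if the prior and the noise variance are correct, by how much can a larger $E$ increase the error?*

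**Literature review:** the bound of PSV needs a number of measurements $M$ of order at least $kE\log E$. Conditions of this kind make the sampled eigenfunctions well conditioned, as in Cohen et al. (2013), and so exclude the regime studied here.

It is known that larger models can be worse. Double descent has been computed for least squares with Gaussian covariates by Belkin et al. (2020), and for covariates ordered by variance by Xu and Hsu (2019). Nakkiran et al. (2021) recover monotonicity in an isotropic model by retuning the regularization. Vaškevičius and Zhivotovskiy (2023) show that misspecification and leverage can interact to make least squares suboptimal. These works do not determine the worst case of our ratio.

The best bound we know that is uniform in $M$, $E$ and the kernel follows from the leave-one-out analysis of Zhang (2003); see also Mourtada and Rosasco (2022). Applied to the discarded part of the field, it bounds both ratios studied below by $(1+s)^2$.

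Our proofs use the trace inequalities of Tropp (2012), the intrinsic dimension device of Minsker (2017), and the contraction argument behind the randomized Kaczmarz method of Strohmer and Vershynin (2009).

**Statement of contributions:** we replace $(1+s)^2$ by the exact orders. These are $s\log\log\min\{s,k\}$ for the loss caused by increasing $E$, and $s\log s$ for the loss against the best estimator with the same range. We also give a sample size condition, with a sharp constant, under which the estimator is nearly optimal. The upper bounds hold for finite samples and allow unbounded eigenfunctions.

**Structure of the manuscript:** Section 2 sets up the problem and Section 3 decomposes the error. Section 4 states the results, Section 5 presents the extremal kernels, and Section 6 concludes. The appendix contains the proofs.

## 2. THE ESTIMATION PROBLEM

### 2.1 The measurements model

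The data are
$$y_m=f(x_m)+\nu_m,\qquad m=1,\dots,M.$$
The $x_m$ are i.i.d. with law $\mu$ and support equal to a compact set $\mathcal X$. The field is $f\sim\mathcal N(0,K)$ with $K$ continuous, and $\nu_m\sim\mathcal N(0,\sigma_\nu^2)$. All these variables are independent. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $|\cdot|$ for the Euclidean norm.

Let
$$K(x,x')=\sum_e\lambda_e\phi_e(x)\phi_e(x'),\qquad\lambda_1\ge\lambda_2\ge\dots>0,$$
where the sum may be finite and the $\phi_e$ are orthonormal in $L^2(\mu)$.

**Assumption 1.** For some $s\in[16,\infty)$ and $k\in[16,\infty]$,
$$\sup_xK(x,x)\le s\sigma_\nu^2,\qquad\sup_{x,e}\phi_e(x)^2\le k.$$

These are only upper bounds and $k=\infty$ is allowed, so every model satisfies the assumption for suitable $s$ and $k$. **From now on we rescale the data so that $\sigma_\nu=1$.**

### 2.2 The finite-dimensional estimator

Let $\phi=[\phi_1,\dots,\phi_E]^T$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_E)$, and let $G$ have rows $\phi(x_m)^T$. The estimator of PSV is
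$$\widehat f_E(x)=\phi(x)^TPG^T\boldsymbol y,\qquad P=P_E:=(G^TG+\Lambda^{-1})^{-1}.$$
It takes values in $\mathcal S_E:=\operatorname{span}\{\phi_1,\dots,\phi_E\}$. For a function $u$, we denote by $H_Eu$ its output on the data $y_m=u(x_m)$.

Our performance indexes are
$$\mathrm{Err}(E):=\mathbb E\|f-\widehat f_E\|^2,\qquad\mathrm{Opt}(E):=\inf_{\widehat f}\mathbb E\|f-\widehat f\|^2.$$
The infimum runs over all $\mathcal S_E$-valued functions of the entire data set. Both expectations also average over the input locations.

## 3. SPLITTING THE ERROR THROUGH THE KL EXPANSION

Let $T=T_E$ be the $M\times M$ matrix with entries $\sum_{e>E}\lambda_e\phi_e(x_m)\phi_e(x_{m'})$. Since the KL coefficients are independent, we have, as in PSV,
$$\mathrm{Err}(E)=B_E+\tau_E+A_E,\tag{1}$$
where
$$B_E:=\mathbb E\operatorname{tr}P,\qquad\tau_E:=\sum_{e>E}\lambda_e,\qquad A_E:=\mathbb E\operatorname{tr}(GP^2G^TT).$$
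These are the Bayes error of the truncated model, the discarded energy, and the aliasing error.

An estimator that is told the discarded part of $f$ still incurs error at least $B_E$ on the retained part. Hence
$$B_{E'}+\tau_{E'}\le\mathrm{Opt}(E')\le\mathrm{Err}(E)\qquad\text{for }E\le E'.\tag{2}$$
Jensen's inequality gives the bound of Opper and Vivarelli (1999),
$$B_E\ge\sum_{e\le E}\frac{\lambda_e}{1+M\lambda_e}.\tag{3}$$
By (1) and (2), only aliasing can make a larger model worse.

We also use the oversampling index
$$L=L_E:=\frac{M\lambda_E}{s}.$$
The ordering of the eigenvalues implies
$$|\phi(x)|^2\le M/L,\qquad M\lambda_e\le sL\quad\text{for }e>E.\tag{4}$$
Thus a large $L$ makes the retained functions well sampled, while a small $L$ makes each discarded component weak.

## 4. STATISTICAL CHARACTERIZATION

Below, $c$ and $C$ are positive universal constants whose values may change. Suprema run over all $(\mathcal X,\mu,K)$ satisfying Assumption 1, all $M$, and all admissible dimensions.

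**Theorem 2.** For all $s$ and $k$ as in Assumption 1,
$$c\,s\log\log\min\{s,k\}\ \le\ \sup_{E<E'}\frac{\mathrm{Err}(E')}{\mathrm{Err}(E)}\ \le\ C\,s\log\log\min\{s,k\}.$$
The lower bound holds already with $E'=E+1$.

For a fixed bound on the eigenfunctions, the worst deterioration is thus linear in the signal-to-noise ratio. Without such a bound it is larger by exactly an iterated logarithm.

A stronger competitor changes the answer.

**Theorem 3.** For all $s$ and $k$ as in Assumption 1,
$$c\,s\log s\ \le\ \sup\frac{\mathrm{Err}(E)}{\mathrm{Opt}(E)}\ \le\ C\,s\log s.$$
More precisely, $\mathrm{Err}(E)\le C(B_E+\tau_E\,s\log s)$ always holds.

The last result says when these losses cannot occur.

**Theorem 4.** For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, if
$$L_E\ge(2+\varepsilon)\log s,\tag{5}$$
then
$$\mathrm{Err}(E)\le\Big(1+\frac{C_\varepsilon}{L_E}\Big)\mathrm{Opt}(E)\le\Big(1+\frac{C_\varepsilon}{L_E}\Big)\min_{E_0\le E}\mathrm{Err}(E_0).$$
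The constant $2$ is sharp for the first inequality. For every large $s$ there is a model with $\phi_e^2\le2$, $L_E\ge2\log s$ and $\mathrm{Err}(E)\ge c(\log s)^2\,\mathrm{Opt}(E)$.

Condition (5) can be checked before any data are collected. It involves neither $k$ nor $\log E$.

## 5. EXTREMAL KERNELS

We describe the examples on finite sets, and call a point *missed* if no $x_m$ equals it. Replacing the points by disjoint closed intervals gives continuous kernels and absolutely continuous input laws with the same errors. Every truncation below occurs at a strict gap in the spectrum.

### 5.1 Three points

Let $\mu$ be uniform on $\{1,2,3\}$, let $M=1$, and let $\sin^2\theta=1/s$. Take the eigenvalues $s/3$, $s/6$, $s/12$, with eigenfunctions
$$\sqrt3(1,0,0),\qquad\sqrt3(0,\cos\theta,\sin\theta),\qquad\sqrt3(0,-\sin\theta,\cos\theta).$$
There is no aliasing for $E=1$, so $\mathrm{Err}(1)\le s$.

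If $x_1=3$, then $\widehat f_2=\pm\sqrt{s/27}\,y_1\phi_2$, and the discarded component contributes at least $s/8$ to the variance of $y_1$. Therefore
$$\mathrm{Err}(2)\ge\frac{s^2}{648}\ge\frac{s}{648}\,\mathrm{Err}(1).\tag{6}$$

### 5.2 A stationary kernel

Let $\mu$ be uniform on a cycle of $d=\lceil s\log s\rceil$ points, and set
$$K(x,x')=s\,\delta_{xx'}-\frac s{2d},\qquad E=d-1.\tag{7}$$
The real Fourier functions are eigenfunctions, and their squares are at most $2$. Only the constant function is discarded.

The estimate must sum to zero. If a single point is missed, the estimator loads much of the required correction onto it. Appendix D derives from this the lower bounds in Theorems 3 and 4.

### 5.3 The source of the iterated logarithm

The kernel for Theorem 2 is built in Appendix E. It has a group of heavy points, each visited about $\log\min\{s,k\}$ times, and a gate point visited about $\ell$ times.

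A linear constraint allows one missed heavy value to be recovered, unless the gate is missed too. On that event, one further eigenfunction amplifies the error by a factor of order $s\ell$. The event has probability $e^{-O(\ell)}$. It remains significant as long as the weight of the heavy points compensates for its rarity, which permits $\ell$ of order $\log\log\min\{s,k\}$.

## 6. CONCLUSIONS

Exchanging more eigenfunctions can make the distributed estimator much worse, even under a correct prior. The damage is nevertheless bounded independently of the sizes of the network and of the model. We have found its exact order, and a sharp condition for near-optimality.

These are worst-case statements and do not describe the error profile of a particular kernel, such as a spline. The leading constants in Theorems 2 and 3 remain open.

## REFERENCES

M. Belkin, D. Hsu, and J. Xu. Two models of double descent for weak features. *SIAM Journal on Mathematics of Data Science*, 2020.

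A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 2013.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 2017.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 2022.

P. Nakkiran, P. Venkat, S. Kakade, and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.

M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *Advances in Neural Information Processing Systems 11*, 1999.

G. Pillonetto, L. Schenato, and D. Varagnolo (PSV). Statistical bounds for distributed Gaussian regression algorithms. Manuscript.

G. Pillonetto, L. Schenato, and D. Varagnolo. Distributed multi-agent Gaussian regression via finite-dimensional approximations. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2019. arXiv:1708.00194.

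T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 2009.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 2023.

J. Xu and D. Hsu. On the number of variables to use in principal component regression. *NeurIPS*, 2019.

T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 2003.

## APPENDIX

**Remark 5.** We use two inequalities for independent symmetric random matrices (Tropp, 2012, Lemmas 3.4, 5.8 and 6.7). If $0\preceq X_m\preceq RI$ and $\theta\in\mathbb R$, then
$$\mathbb E\operatorname{tr}e^{\theta\sum X_m}\le\operatorname{tr}\exp\Big(\frac{e^{\theta R}-1}{R}\sum\mathbb EX_m\Big).\tag{T1}$$
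If $\mathbb EX_m=0$, $X_m\preceq RI$ and $0<\theta\le1/R$, then
$$\mathbb E\operatorname{tr}e^{\theta\sum X_m}\le\operatorname{tr}\exp\Big(\theta^2\sum\mathbb EX_m^2\Big).\tag{T2}$$
We write $(Q-t)_+$ for the positive part of $Q-tI$. For $Q,W\succeq0$ and $t\ge0$, the relation $Q\preceq tI+(Q-t)_+$ gives
$$\operatorname{tr}(QW)\le t\operatorname{tr}W+\tfrac12\operatorname{tr}(Q-t)_+^2+\tfrac12\operatorname{tr}W^2.\tag{T3}$$

## Appendix A. BOUNDS ON THE EIGENVALUES OF $T$ AND $P$

Bounds on extreme eigenvalues would bring in $\log E$. We count exceptional eigenvalues instead.

**Lemma 6.** Suppose $\sum_{e>E}\lambda_e\phi_e(x)^2\le s_0$ for all $x$. For $u\ge0$, let $W=(T-2sL-s_0u)_+$. Then
$$\mathbb E\operatorname{tr}W\le2M\tau_Ee^{-u},\qquad\mathbb E\operatorname{tr}W^2\le4s_0M\tau_Ee^{-u}.$$

**Proof:** $T$ has the same nonzero eigenvalues as $\sum_mz_mz_m^T$, where $z_m=(\sqrt{\lambda_e}\phi_e(x_m))_{e>E}$. Apply (T1) with $\theta=1/s_0$ to finite truncations and pass to the monotone limit. By (4),
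$$\mathbb E\operatorname{tr}(e^{T/s_0}-I)\le\sum_{e>E}(e^{2M\lambda_e/s_0}-1)\le\frac{2M\tau_E}{s_0}e^{2sL/s_0}.$$
Both claims follow from the inequality $(x-t)_++\frac12(x-t)_+^2\le e^{-t}(e^x-1)$, valid for $x,t\ge0$. □

Let $\Pi_t$ be the spectral projector of $MP$ on $(t,\infty)$, and set
$$\Phi_j(t):=\mathbb E\operatorname{tr}[(MP)^j\Pi_t].$$

**Lemma 7.** For $t\ge64s$ and $j=0,1,2$,
$$\Phi_j(t)\le C\,t^je^{-t/(64s)}M\min\{B_E,1\}.$$

**Proof:** Put
$$\Gamma=M\Lambda(M\Lambda+tI)^{-1},\qquad Y=\Gamma^{1/2}(I-G^TG/M)\Gamma^{1/2}.$$
Every $z$ in the range of $\Pi_t$ satisfies $z^T(G^TG+\Lambda^{-1})z\le M|z|^2/t$. Consequently
$$z^T\Gamma^{-1}z\le2|z|^2,\qquad z^T(I-G^TG/M)z\ge|z|^2/2.$$
So $Y$ has at least $\operatorname{tr}\Pi_t$ eigenvalues in $[1/4,\infty)$.

Write $Y=\sum_m(\mathbb EX_m-X_m)$, where
$$X_m=\Gamma^{1/2}\phi(x_m)\phi(x_m)^T\Gamma^{1/2}/M\preceq(s/t)I.$$
The variances of the summands add up to at most $(s/t)\Gamma$. Apply (T2) with $\theta=t/(8s)$. Since $\mathbb EY=0$ and $\Gamma\preceq I$,
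$$\mathbb E\operatorname{tr}(e^{\theta Y}-I-\theta Y)\le\operatorname{tr}(e^{t\Gamma/(64s)}-I)\le e^{t/(64s)}\operatorname{tr}\Gamma.$$

The function $e^x-1-x$ is nonnegative, and is at least $e^x/2$ for $x\ge2$. As $\theta/4\ge2$, we get $\Phi_0(t)\le2e^{-t/(64s)}\operatorname{tr}\Gamma$. Moreover, $\operatorname{tr}\Gamma\le MB_E$ by (3), and $\operatorname{tr}\Gamma\le Ms/t\le M$.

For $j=1,2$, use $\Phi_j(t)=t^j\Phi_0(t)+\int_t^\infty jx^{j-1}\Phi_0(x)\,dx$. □

The next lemma concerns a principal block, and its bounds scale with the size of that block alone.

**Lemma 8.** Let $J\subseteq\{1,\dots,E\}$, $t\ge s$ and $\widetilde P=(P^{-1}+(M/t)I)^{-1}$. Let $\widetilde N$ be the number of eigenvalues of $M\widetilde P_{JJ}$ above $3s$. Then
$$\mathbb E\widetilde N\le\frac{C|J|}s\min\Big\{L+te^{-L},\ \frac{tk|J|}M\Big\}.$$

**Proof:** Let $\widetilde\Lambda=(\Lambda^{-1}+(M/t)I)^{-1}$, so that $\widetilde\Lambda\preceq\Lambda$ and $\widetilde\Lambda\preceq(t/M)I$. For every vector $z$,
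$$z^T\widetilde Pz=\min_{w\in\mathbb R^M}\Big\{|w|^2+|\widetilde\Lambda^{1/2}(z-G^Tw)|^2\Big\}.\tag{A.1}$$

*First bound.* Let $|z|=1$ and $R=M/L\ge1$. Starting from $r_0=z$, define
$$w_m=\phi(x_m)^Tr_{m-1}/R,\qquad r_m=r_{m-1}-w_m\phi(x_m).$$
By (4), $|r_m|^2\le|r_{m-1}|^2-Rw_m^2$. Summing gives $|w|^2\le1/R$. Taking expectations and using $\mathbb E\phi\phi^T=I$ gives
$$\mathbb E|r_M|^2\le(1-1/R)^M\le e^{-L}.$$
Since $r_M=z-G^Tw$, (A.1) yields $M\,\mathbb E\widetilde P\preceq(L+te^{-L})I$. The trace of the $J$ block gives the first bound.

*Second bound.* For $z$ supported on $J$, choose $w=Gz/M$. Let $X_m$ be $\phi_J(x_m)\phi(x_m)^T\widetilde\Lambda^{1/2}$ minus its mean. Then
$$M\widetilde P_{JJ}\preceq\Xi:=\frac1M\sum_m\phi_J(x_m)\phi_J(x_m)^T+\frac1M\sum_{m,m'}X_mX_{m'}^T.$$
From $|\phi_J|^2\le k|J|$ and $|\widetilde\Lambda^{1/2}\phi|^2\le s$ we obtain $\mathbb E\Xi\preceq(1+s)I\preceq2sI$, together with
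$$\mathbb EX_1^TX_1\preceq\frac{k|J|t}MI,\qquad\mathbb E\|X_1\|_F^2\le s|J|,\qquad\mathbb E\|X_1\|_F^4\le16s^2k|J|^2.$$

The first sum in $\Xi$ and the terms with $m=m'$ have total variance at most $Cs^2k|J|^2/M$ in Frobenius norm. The remaining terms are centered, and are orthogonal for distinct unordered pairs. Their contribution has second moment at most
$$2\|\mathbb EX_1^TX_1\|_F^2\le2stk|J|^2/M.$$
Finally, $s^2\widetilde N\le\|\Xi-\mathbb E\Xi\|_F^2$. □

## Appendix B. UPPER BOUNDS IN THEOREMS 3 AND 4

### B.1 Proof for Theorem 4

Choose $\delta\in(0,1)$, depending only on $\varepsilon$, such that
$$\eta:=1-\delta+\delta\log\delta>\frac2{2+\varepsilon}.$$
Apply (T1) to $G^TG$ with $R=M/L$ and $\theta=(\log\delta)/R$. It shows that the expected number of eigenvalues of $G^TG$ below $\delta M$ is at most $Ee^{-\eta L}$. Hence $\Phi_0(1/\delta)\le Ee^{-\eta L}$.

Since $M\lambda_E\ge1$, (3) gives $E\le2MB_E$. Splitting the spectrum of $MP$ at $64sL$ and using Lemma 7, we find
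$$\Phi_j(1/\delta)\le C(sL)^je^{-\eta L}MB_E,\qquad j=1,2.\tag{B.1}$$

We now insert $P^2\preceq(\delta M)^{-2}I+P^2\Pi_{1/\delta}$ in the definition of $A_E$. In $\mathbb E\operatorname{tr}(GG^TT)$, the terms with $m\ne m'$ vanish by orthogonality of the eigenfunctions. By (4), this expectation is at most $M^2\tau_E/L$. The first part therefore contributes at most $\tau_E/(\delta^2L)$.

For the second part, set $Q=GP^2\Pi_{1/\delta}G^T$. Since $PG^TGP\preceq P$, the ordered eigenvalues of $Q$ are at most those of $P\Pi_{1/\delta}$. Write $T\preceq3sLI+W$, with $W$ from Lemma 6 for $s_0=s$ and $u=L$. By (T3) with $t=0$ and (B.1),
$$\begin{aligned}\mathbb E\operatorname{tr}(QT)&\le\frac{3sL\,\Phi_1(1/\delta)+\Phi_2(1/\delta)+\mathbb E\operatorname{tr}W^2}M\\&\le C(sL)^2e^{-\eta L}B_E+4se^{-L}\tau_E.\end{aligned}$$
Condition (5) says that $s^2\le e^{2L/(2+\varepsilon)}$. Thus $A_E\le C_\varepsilon(B_E+\tau_E)/L$, and (1)–(2) conclude the proof. □

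### B.2 Proof for Theorem 3

If $L\ge3\log s$, Section B.1 applies. Otherwise, take $t=256s\log s$.

The ordered eigenvalues of $GP^2G^T$ are at most those of $P$. Moreover,
$$\mathbb E\operatorname{tr}T^2\le Ms\tau_E+M^2\sum_{e>E}\lambda_e^2\le Ms(1+L)\tau_E.$$
Applying (T3) to $MGP^2G^T$ and $T$, and then Lemma 7, gives
$$A_E\le t\tau_E+\Phi_2(t)/M+s(1+L)\tau_E\le C(B_E+\tau_E\,s\log s).\qquad\square$$

## Appendix C. UPPER BOUND IN THEOREM 2

In this appendix, $G,P,T,L,\Pi_t,\Phi_j$ refer to the larger dimension $E'$. By Theorem 4 we may assume $L\le3\log s$. Set
$$\mathcal E=\mathrm{Err}(E),\qquad J=\{E+1,\dots,E'\},\qquad\lambda=\lambda_{E'}.$$
Each of $B_{E'}+\tau_{E'}$, $A_E$ and $\lambda|J|$ is at most $\mathcal E$.

Define also
$$a=\min\{s,k\},\qquad\ell=\log\log a\ge1,$$
$$b=\max\{a,\min\{s,s/\mathcal E\}\}\le s,\qquad t=256s(\log b+L).$$
Since $\min\{B_{E'},1\}\le\mathcal Eb/s$, Lemma 7 gives
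$$\Phi_j(t)\le Cs^{j-1}M\mathcal Ee^{-L},\qquad j=1,2.\tag{C.1}$$

At least one of the following alternatives holds:
$$\text{(I)}\quad\log b\le2e^\ell,\qquad\qquad\text{(II)}\quad k\mathcal E\le s/\sqrt b.$$
Indeed, if (I) fails then $b>a^2$. This forces $a=k<\sqrt b$ and $\mathcal E\le s/b$.

### C.1 Reduction to the increase in posterior variance

Let $P_0$ be $P_E$ padded with zeros, and let $I_J$ collect the columns of the identity indexed by $J$. Block inversion gives
$$\Delta:=P-P_0=PI_J(P_{JJ})^{-1}I_J^TP.$$
In particular, $\Delta G^TG\Delta\preceq\Delta P^{-1}\Delta=\Delta\preceq P$. The ordered eigenvalues of $Q:=G\Delta^2G^T$ are therefore at most those of $\Delta$, and at most those of $P$.

From $P^2\preceq2P_0^2+2\Delta^2$ and $T\preceq T_E$ we get
$$\mathrm{Err}(E')\le3\mathcal E+2\,\mathbb E\operatorname{tr}(QT).\tag{C.2}$$

Let $W=(T-s(3L+\ell))_+$. Apply Lemma 6 with $s_0=s$ under (I), and with $s_0=s/\sqrt b$ under (II). In both cases the corresponding $u$ satisfies $e^{-u}\le2e^{-L}/\log b$. Hence
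$$t\,\mathbb E\operatorname{tr}W+\mathbb E\operatorname{tr}W^2\le CsM\mathcal E.$$
Now use $T\preceq s(3L+\ell)I+W$, apply (T3) to $MQ$ and $W$, and insert (C.1). The result is
$$\mathbb E\operatorname{tr}(QT)\le s(3L+\ell)\,\mathbb E\operatorname{tr}\Delta+Cs\mathcal E.\tag{C.3}$$

Since $\mathbb E\operatorname{tr}\Delta\le B_{E'}\le\mathcal E$, this proves the theorem when $L\le2\ell$. For $L>2\ell$, recalling that $sL=\lambda M$, it suffices to show
$$\lambda M\,\mathbb E\operatorname{tr}\Delta\le Cs\mathcal E.\tag{C.4}$$

### C.2 Proof of (C.4)

Let $z_i$ be orthonormal eigenvectors of $P_{JJ}$, padded with zeros, with eigenvalues $p_i$. Put $q_i=|Pz_i|^2$, so that $\operatorname{tr}\Delta=\sum_iq_i/p_i$.

The KL coefficients indexed by $J$ enter the error of $\widehat f_E$ through the matrix
$$(I-P_0G^TG)I_J=(I-P_0P^{-1})I_J=PI_J(P_{JJ})^{-1}.$$
They are independent of all the other variables and have variances at least $\lambda$. Thus
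$$\lambda\,\mathbb E\sum_iq_i/p_i^2\le\mathcal E.$$
The indexes with $Mp_i\le6s$ therefore contribute at most $6s\mathcal E$ to the left side of (C.4).

Consider the other indexes. Since $P\preceq2\widetilde P+P\Pi_t$, there are at most $\widetilde N+\operatorname{tr}\Pi_t$ of them. The vectors $P^{1/2}z_i/\sqrt{p_i}$ are orthonormal, and $q_i/p_i$ is their Rayleigh quotient for $P$. It follows that
$$M\sum_{Mp_i>6s}\frac{q_i}{p_i}\le t(\widetilde N+\operatorname{tr}\Pi_t)+\operatorname{tr}(MP-t)_+=t\widetilde N+\operatorname{tr}(MP\Pi_t).$$
By (C.1), $\lambda\Phi_1(t)\le CsLe^{-L}\mathcal E\le Cs\mathcal E$. As $\lambda|J|\le\mathcal E$, it remains to prove that $t\,\mathbb E\widetilde N\le Cs|J|$.

Suppose first that $e^L\ge(\log b)^2/4$. Then $t^2e^{-L}\le Cs^2$ and $tL\le Cs(\log s)^2\le Cs^2$. The first bound of Lemma 8 gives the claim.

Otherwise (I) fails, because $L>2\ell$, and so (II) holds. In this case
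$$t\le Cs\log b,\qquad\frac{k|J|}M\le\frac{k\mathcal E}{sL}\le\frac1{\sqrt b}.$$
The second bound of Lemma 8 gives $t\,\mathbb E\widetilde N\le Cs|J|(\log b)^2/\sqrt b\le Cs|J|$. □

## Appendix D. LOWER BOUNDS IN THEOREMS 3 AND 4

Here and in Appendix E, $N_x$ is the number of visits to $x$.

Suppose a prior consists of independent $\mathcal N(0,v)$ values conditioned on linear constraints. Its posterior for the data $y_m=u(x_m)$ is obtained by imposing the same constraints on independent Gaussians with
$$\text{variance }\ \pi_x=\frac v{1+vN_x},\qquad\text{mean }\ \Big(1-\frac{\pi_x}v\Big)u(x).\tag{D.1}$$

Since $\mathrm{Err}\ge\mathrm{Opt}$, we may assume that $s$ is large. For the kernel (7), the retained eigenvalues equal $s/d$, the discarded one equals $s/(2d)$, and $L=M/d$. Assume $\log d+2\le L\le3\log s$.

The truncated prior has $v=s$ and the single constraint of zero sum. With $X=\sum_x\pi_x$, (D.1) gives $1-(H_E1)(x)=d\pi_x/X$. Hence
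$$\mathrm{Err}(E)\ge\frac s2\,\mathbb E\frac{\sum_x\pi_x^2}{X^2}.$$

A given point is missed with probability at least $e^{-L}/2$. Condition on this event. Another point is then missed with probability at most $de^{-L}\le e^{-2}$.

At visited points $\pi_x\le2/(N_x+1)$. For each of the other $d-1$ points, the binomial count satisfies $\mathbb E(N_x+1)^{-1}\le1/L$. So, with conditional probability at least $1/2$, the visited points contribute at most $4d/L\le5s$ to $X$.

Summing over the missed point, with probability at least $cde^{-L}$ exactly one point is missed and $X\le6s$. Therefore $\mathrm{Err}(E)\ge csde^{-L}$.

For comparison, take the sample mean at each visited point and zero elsewhere, and project on $\mathcal S_E$. This estimator shows that
$$\mathrm{Opt}(E)\le\frac s{2d}+\frac2L+se^{-L}\le\frac4{\log s}.$$
Thus
$$\frac{\mathrm{Err}(E)}{\mathrm{Opt}(E)}\ge c\,(s\log s)\,de^{-L}.$$
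The choice $M=\lceil d(\log d+2)\rceil$ completes Theorem 3. The choice $M=\lceil2d\log s\rceil$ completes Theorem 4. □

## Appendix E. LOWER BOUND IN THEOREM 2

By (6), we may assume that $a=\min\{s,k\}$ is large. Asymptotic notation refers to $a\to\infty$, uniformly in $s\ge a$.

### E.1 The kernel

Set
$$v=s/2,\qquad d=\lfloor\sqrt a\rfloor,\qquad\ell=\tfrac16\log\log a,\qquad n=\lceil e^{3\ell}\rceil,$$
$$M=\lceil d(\log d+\ell)\rceil,\qquad w=\ell/M,\qquad q=\frac{1-(n+2)w}d.$$
The domain consists of:

- a set $\mathcal A$ of $d$ heavy points, each of mass $q$;
- a set $\mathcal B$ of $n$ points, each of mass $w$;
- a gate $o$ and a further point $*$, each of mass $w$.

We have $Mq=\log d+\ell+o(1)$ and $\log d\sim e^{6\ell}/2$. Consequently
$$wn\le qe^{-2\ell},\qquad d(1-w-q)^M\sim e^{-2\ell},\qquad\gamma:=1+\frac q{dw}\to1.\tag{E.1}$$

Let $\mathcal V$ be the space of functions with $u(*)=0$ and $u(o)+\sum_{\mathcal A}u=0$. It contains
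$$\psi_0=\mathbf1_o-d^{-1}\mathbf1_{\mathcal A}+n^{-1/2}\mathbf1_{\mathcal B},\qquad\|\psi_0\|^2=w(1+\gamma).$$
The $L^2(\mu)$ projection of $u\in\mathcal V$ on $\psi_0$ has coefficient
$$\beta(u)=\frac{\gamma u(o)+n^{-1/2}\sum_{\mathcal B}u}{1+\gamma}.$$
Let $\mathcal S=\{u\in\mathcal V:\beta(u)=0\}$, and let $\Pi_{\mathcal S}$ be the Euclidean projector on $\mathcal S$. With $\epsilon=(v\ell)^{-1/2}$, define
$$\psi=\psi_0+\epsilon\mathbf1_*,\qquad g=\mathbf1_*-\frac{\epsilon\psi_0}{1+\gamma},\qquad K=v\Pi_{\mathcal S}+\frac v4\psi\psi^T+\frac v4gg^T.$$

The space $\mathcal S$ and the functions $\psi$ and $g$ are mutually orthogonal in $L^2(\mu)$. Every point has mass at least $w$, so the eigenvalues on $\mathcal S$ are at least $vw$. The eigenvalues of $\psi$ and $g$ are $(\frac12+o(1))vw$ and $(\frac14+o(1))vw$. For $E=\dim\mathcal S$ we therefore have $\mathcal S_E=\mathcal S$, and the next eigenfunction is proportional to $\psi$.

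Assumption 1 holds, because $K(x,x)\le3v/2\le s$ and every function of unit norm satisfies $u(x)^2\le1/w\le a$.

### E.2 The error with $E$ eigenfunctions

Let $r=\psi_0-H_E\psi_0$. Functions in $\mathcal S$ vanish at $*$, so
$$\psi-H_E\psi=r+\epsilon\mathbf1_*,\qquad g-H_Eg=\mathbf1_*-\frac{\epsilon r}{1+\gamma}.$$
It follows that
$$\mathrm{Err}(E)\le B_E+vw+v\,\mathbb E\|r\|^2.\tag{E.2}$$

Apply (D.1) away from $*$. The constraints equate the three independent variables
$$u(o),\qquad-\sum_{\mathcal A}u,\qquad-\frac1{\gamma\sqrt n}\sum_{\mathcal B}u.$$
Their variances are $\pi_o$, $X:=\sum_{\mathcal A}\pi_x$ and $Y:=(\gamma^2n)^{-1}\sum_{\mathcal B}\pi_x\le v$. After conditioning, their common value has variance
$$V=(1/\pi_o+1/X+1/Y)^{-1}\le Y,$$
and its mean is the precision-weighted average of the three means.

For the data $\psi_0$, these means are $1-\pi_o/v$, $1-X/(vd)$, and a number in $[-1,0]$. Hence $0\le r(o)\le4V/Y$.

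On each of $\mathcal A$ and $\mathcal B$ the function $\psi_0$ is constant, so $r(x)$ is proportional to $\pi_x$ there. Put $\omega=\sum_{\mathcal A}\pi_x^2/X^2\le1$. From $r\in\mathcal V$ and $\beta(r)=1$ we get
$$\sum_{\mathcal A}r^2=\omega\,r(o)^2,\qquad\sum_{\mathcal B}r^2\le Cn.$$

Let $U$ be the number of missed points of $\mathcal A$, so that $Uv\le X\le Uv+d$. The posterior variances on $\mathcal A$ sum to
$$\sum_{\mathcal A}\pi_x\Big(1-\frac{\pi_x}X\Big)+\omega V\le2d+v(U-1)_++v\,\omega V/Y.$$
Every other posterior variance is at most $v$. So (E.2) gives
$$\mathrm{Err}(E)\le C\Big(1+vwn+vq\,\mathbb E(U-1)_++vq\,\mathbb E[\omega V/Y]\Big).\tag{E.3}$$

Counting pairs of missed points gives $\mathbb E(U-1)_+\le d^2(1-2q)^M\le Ce^{-2\ell}$. To bound the expectation of $\omega V/Y\le1$, we use four events that cover the sample space.

- If $U=0$, Jensen's inequality gives $X\ge dv/(1+vM/d)$. Then $\omega\le\max_{\mathcal A}\pi_x/X\le M/d^2=o(e^{-2\ell})$.
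- If $o$ is visited and some point of $\mathcal B$ is missed, then $V/Y\le\pi_o/Y\le\gamma^2n/v=o(e^{-2\ell})$.
- The event that $o$ is missed and $U\ge1$ has probability at most $Ce^{-2\ell}$, by (E.1).
- The event that all of $\mathcal B$ is visited has probability at most $1/(n(1-w)^M)\le Ce^{-2\ell}$. This is Chebyshev's inequality, since misses are negatively correlated.

Since $vqe^{-2\ell}\to\infty$, (E.1) and (E.3) yield
$$\mathrm{Err}(E)\le Cvqe^{-2\ell}.\tag{E.4}$$

### E.3 The error with $E+1$ eigenfunctions

Let $\mathcal F$ be the event on which:

- $o$ and exactly one point $i\in\mathcal A$ are missed;
- $\ell/2\le N_*\le2\ell$;
- at most $ne^{-\ell/2}$ points of $\mathcal B$ are missed.

Condition on $o$ and a specified $i$ being missed. The remaining requirements then hold with probability tending to one, by the union bound, Chebyshev's inequality and Markov's inequality, respectively. Summing over $i$ and using (E.1) gives $\mathbb P[\mathcal F]\sim e^{-2\ell}$.

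Write $H_{E+1}g=u/\epsilon+\beta(u)\mathbf1_*$ with $u\in\mathcal V$. The posterior mean minimizes the regularized least squares cost. Multiplying that cost by $v\epsilon^2=1/\ell$ shows that $u$ minimizes
$$\begin{aligned}F(u)={}&v\sum_{x\ne*}N_x\big(u(x)-\epsilon g(x)\big)^2+\frac{N_*}\ell\big(\beta(u)-1\big)^2\\&+|u-\beta(u)\psi_0|^2+4\beta(u)^2.\end{aligned}$$
Away from $*$ we have $|\epsilon g|\le\epsilon^2$, and $vM\epsilon^4=o(1)$.

On $\mathcal F$, consider the competitor $(\mathbf1_o-\mathbf1_i)/10$. It vanishes at all visited points, and its $\beta$ equals $1/20+o(1)$. Its last two terms in $F$ sum to at most $3/100$. Since $N_*/\ell\ge1/2$, the minimizer satisfies
$$F(u)\le0.97\,N_*/\ell\le2.$$

This has three consequences: $\beta(u)\ge1/100$, $|u|\le C$, and the squares of $u$ over the visited points sum to $O(1/v)$. By the Cauchy-Schwarz inequality,
$$n^{-1/2}\sum_{\mathcal B}u=O(v^{-1/2}+e^{-\ell/4})=o(1).$$
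Hence $u(o)=2\beta(u)+o(1)$. The constraint defining $\mathcal V$ then gives
$$u(i)=-u(o)+O(\sqrt{d/v}),$$
so $|u(i)|\ge1/100$.

Thus $\|H_{E+1}g\|^2\ge cq/\epsilon^2=cqv\ell$ on $\mathcal F$, and
$$\mathrm{Err}(E+1)\ge\frac v4\,\mathbb E\|H_{E+1}g\|^2\ge c\,v^2\ell\,q\,e^{-2\ell}.$$
Dividing by (E.4) gives
$$\frac{\mathrm{Err}(E+1)}{\mathrm{Err}(E)}\ge c\,s\log\log\min\{s,k\}.\qquad\square$$
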